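# NEAR-OPTIMAL ESTIMATION OF THE P-TH DERIVATIVE OF A REGRESSION FUNCTION FOR EACH ERROR LAW: SMOOTHNESS BETWEEN TWO AND THE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how the law of the disturbance governs the accuracy with which regression derivatives can be estimated. The $d$ regressors have a density bounded above and below on a cube and are independent of the disturbance. The regression function has known Hölder smoothness $\beta$, with $2\le\beta\le d$. For every error law, including discrete, singular and oscillating laws, the minimax rate is given by one formula involving smoothed Fisher information, up to logarithmic factors in the sample size. Under a moment condition, a single estimator attains this rate, up to the same kind of factor, without knowing the law. The bounds are uniform in the law, and in this form the range of $\beta$ is sharp: the formula fails for $1<\beta<2$, and adaptation is impossible for $\beta>d$.

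## 1. INTRODUCTION

Suppose that $(Y_i,X_i)$, $i=1,\dots,n$, are independent observations from the model

$$Y=r(X)+u, \tag{1.1}$$

where $X\in[0,1]^d$ and the disturbance $u$ is independent of $X$, with law $G$. We wish to estimate $r^{(p)}=\partial^pr/\partial x_1^p$, $p\ge1$. This is the response coefficient when $p=1$ and a measure of curvature when $p=2$. It is unchanged when a constant is moved from $r$ to $u$, so $G$ need not be centered.

Ahmad and Ullah (1989) estimate $r^{(p)}$ by differencing a kernel regression, and study consistency and asymptotic normality. If $r$ has smoothness $\beta>p$ and $G$ is normal, the best rate is $n^{-(\beta-p)/(2\beta+d)}$ (Stone, 1980, 1982). Other laws permit faster rates. We ask what the best rate is for an arbitrary $G$, and whether one must know $G$ to attain it.

Let $Z$ be standard normal and independent of $u$, let $g_\varepsilon$ be the density of $u+\varepsilon Z$, and put

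$$I(\varepsilon)=\int (g_\varepsilon')^2/g_\varepsilon . \tag{1.2}$$

For every $G$ this is nonincreasing in $\varepsilon$ and at most $\varepsilon^{-2}$. For $N\ge1$ define

$$h_G(N)=\inf\big(\{h\in(0,1]:Nh^{2\beta+d}I(h^\beta)\ge1\}\cup\{1\}\big),\qquad \rho_G(N)=h_G(N)^{\beta-p}. \tag{1.3}$$

The expression $h^{2\beta+d}I(h^\beta)$ need not be monotone, and it is the smallest solution that matters.

Let $2\le\beta\le d$ and let the density of $X$ be bounded above and below. We prove that, for every known $G$, the minimax risk lies between

$$c\,\rho_G\big(n(\log n)^{2d+5}\big)\quad\text{and}\quad C\,\rho_G\big(n/(\log n)^5\big). \tag{1.4}$$

This holds for pointwise, integrated and uniform absolute error. Under a moment condition, the upper bound is attained without knowing $G$. No density, symmetry or shape restriction is imposed on $G$.

Earlier work on adaptation to the error law goes back to Stone (1975) and Bickel (1982). In nonparametric regression, Linton and Xiao (2007) and Young, Shah and Samworth (2026) treat laws with a regular score function, where the gain is in the constant. The latter also allow the law to depend on $X$. Jirak, Meister and Reiß (2014) obtain faster rates for one-sided errors with power behavior at the endpoint. Baraud, Birgé and Sart (2017) give general Hellinger upper bounds covering irregular and unknown error densities, and we use their selection method.

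For a location parameter, smoothed Fisher information was used by Gupta, Lee, Price and Valiant (2022). Compton and Valiant (2025) study when the two-point testing bound is attainable in that problem.

The main difficulty here is the lower bound. A general $G$ may be singular to almost all its translates, so that individual regression functions are easy to tell apart. We construct a random regression function that hides all the structure of $G$ below a given scale at once.

Section 2 gives the estimator and the theorems. Section 3 contains the proofs.

## 2. RESULTS

Fix an integer $p\ge1$ and constants $\beta>p$, $L>0$ and $B\ge1$. Let $\mathcal H$ consist of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, those of highest order being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

We use the following conditions.

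1. $u$ is independent of $X$ and has law $G$.
2. $X$ has a density $f$ on $[0,1]^d$ with $1/B\le f\le B$.
3. $r\in\mathcal H$.
4. Either $\beta<d$ and $E|u|^{2\beta/(d-\beta)}\le B$, or $\beta=d$ and $Ee^{|u|/B}\le2$.

When $d\ge2\beta$, a finite variance gives condition 4 for some $B$. Unless stated otherwise, constants and the meaning of "large $n$" depend only on $d,p,\beta,L,B$. Write

$$\gamma=d/\beta,\qquad J(\varepsilon)=\varepsilon^2I(\varepsilon)\le1,\qquad H(k,k')=\|\sqrt k-\sqrt{k'}\|_2 .$$

To *select* from a finite family of positive conditional densities $k(y|x)$ will mean to minimize $\max_{k'}\Gamma(k,k')$ over the family, where

$$\Gamma(k,k')=\sum_i\frac{\sqrt{k'}-\sqrt k}{\sqrt{k'}+\sqrt k}\,(y_i|x_i). \tag{2.1}$$

The estimator uses two small constants $\tau$ and $\zeta$, fixed in Section 3. Put

$$\kappa(\varepsilon)=2^{-2-\gamma}\varepsilon^{-\gamma}(\log n)^5/n. \tag{2.2}$$

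For each $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ with $\kappa(\varepsilon)\le1$, replace $Y_i$ by $Y_i+\varepsilon Z_i$, with independent artificial standard normals $Z_i$. Divide $[0,1]^d$ into cubes of side $h=1/\lceil(\zeta\varepsilon)^{-1/\beta}\rceil$.

For $j=1,2$, let $\mathcal P_j$ be the polynomials of degree less than $\beta$, in the coordinates that rescale a cube to $[0,1]^d$, whose coefficients are multiples of $\zeta\varepsilon$ bounded by $n^j$. Let $\mathcal G$ be a smallest net, at squared Hellinger distance $1/n$, within the set of mixtures of $N(t,\varepsilon^2)$ over $|t|\le\varepsilon^{1-\gamma}(\log n)^2$. Then proceed as follows.

(i) From the first half of the sample, select among the densities $g(y-P(x))$, where $g\in\mathcal G$ and $P$ belongs to $\mathcal P_1$ on each cube. Retain the selected $\hat g$.

(ii) Accept $\varepsilon$ if $H(\hat g,\hat g(\cdot-\tau\varepsilon))\ge\tau\sqrt{\kappa(\varepsilon)}/8$.

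(iii) Separately in each cube, use the second half of the sample to select among $\hat g(y-P(x))$, $P\in\mathcal P_2$.

Let $r_n^{(p)}$ be the $p$-th derivative in $x_1$, cube by cube, of the fit in (iii) at the smallest accepted $\varepsilon$, truncated to $[-L,L]$. Set it to zero if no $\varepsilon$ is accepted. If $G$ is known, one may omit (i) and take $\hat g=g_\varepsilon$. We make no claim of computational efficiency.

**Theorem 1 (Uniform Strong Rate).** *Under conditions 1 to 4, for large $n$,*

$$P\Big[\sup_x|r_n^{(p)}(x)-r^{(p)}(x)|>C\rho_G\big(n/(\log n)^5\big)\Big]\le n^{-2}. \tag{2.3}$$

*The version that uses a known $G$ satisfies (2.3) under conditions 1 to 3 alone.*

By the Borel–Cantelli lemma, the error bound holds eventually with probability one. For $\beta\le d$ it also holds in expectation, since $\rho_G(N)\ge1/N$.

**Theorem 2 (Lower Bound for Every Error Law).** *Let $2\le\beta\le d$. For large $n$, every $G$ and every $f$ satisfying conditions 1 and 2,*

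$$\inf_{\hat r}\sup_{r\in\mathcal H}E\int|\hat r-r^{(p)}|\ \ge\ c\,\rho_G\big(n(\log n)^{2d+5}\big). \tag{2.4}$$

*The infimum includes randomized estimators that know $G$ and $f$. The same bound holds for the loss $|\hat r-r^{(p)}(x_0)|$ at any $x_0\in[0,1]^d$.*

These two theorems give (1.4). In particular, if $I(\varepsilon)=\varepsilon^{-\alpha+o(1)}$ as $\varepsilon\to0$, the minimax risk in this range of $\beta$ is

$$n^{-(\beta-p)/((2-\alpha)\beta+d)+o(1)}.$$

Finite Fisher information gives $\alpha=0$, uniform and exponential errors give $\alpha=1$, and any law with an atom gives $\alpha=2$.

The rate can also change abruptly. Let $G$ put mass proportional to $e^{-t^2/2}$ at each $t\in\delta\mathbb Z$, with $\delta$ small. Then $J(\varepsilon)\asymp1$ for $\varepsilon\le c\delta$, while $I(\varepsilon)\asymp1$ for $\delta\log(1/\delta)\le\varepsilon\le1$. Thus $\rho_G(N)$ is the normal-error rate for $N<(\delta\log(1/\delta))^{-\gamma}$, and the noiseless rate $N^{-(\beta-p)/d}$ for $N\ge C\delta^{-\gamma}$. The example also shows why we need $p\ge1$: the functions $r$ and $r+\delta$ cannot be distinguished when $n\delta^2$ is small.

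Next we show that the range of $\beta$ cannot be enlarged. Theorems 1 and 2 are uniform in $G$, and the laws in the following results depend on $n$. Let $\phi$ be the standard normal density.

**Theorem 3 (No Adaptation for $\beta>d$).** *Let $\beta>d$ and let $X$ be uniform. There is $\eta>0$ such that, for large $n$, some family of symmetric laws with densities between $\phi/6$ and $2\phi$ has the following properties. Each member satisfies*

$$\rho_G\big(n/(\log n)^5\big)\le C\big((\log n)^5/n\big)^{(\beta-p)/d}.$$

*Yet for every estimator there are a member $G$ and an $r\in\mathcal H$ for which $\int|\hat r-r^{(p)}|\ge n^{\eta-(\beta-p)/d}$ with probability at least $1/2$.*

**Theorem 4 (Failure of the Formula for $\beta<2$).** *Let $p=1<\beta<2$, let $X$ be uniform, and let $x_0$ be the center of the cube. There are $\eta>0$, laws $G_n$ and estimators $\hat r_n$ such that, for large $n$, $\rho_{G_n}(n^{1+\eta})=1$ but $\sup_{r\in\mathcal H}E|\hat r_n-r^{(1)}(x_0)|\le n^{-\eta}$.*

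The rate for a general known $G$ outside $2\le\beta\le d$ is left open, as are the exact logarithmic factors.

## 3. PROOFS

We begin with six lemmas. The first three give the upper bound, and the last three are used for the lower bounds. Let $\phi_\delta$ be the $N(0,\delta^2)$ density. We use throughout that convolution does not increase Fisher information.

**Lemma 1 (Translations).** *If $V$ has law $k$, then $H^2(g_\varepsilon,g_\varepsilon*k)\le I(\varepsilon)EV^2/4$. Also,*

$$H(g_\varepsilon,g_\varepsilon(\cdot-\tau\varepsilon))\ge\tfrac12\tau J(\varepsilon)^{1/2}-C\tau^2J(\varepsilon/2)^{1/2},\qquad\tau>0. \tag{3.1}$$

*Proof.* Put $g=g_\varepsilon$ and $s=\sqrt g$. Then $\|s'\|_2^2=I(\varepsilon)/4$ and $\|s(\cdot-t)-s\|_2\le|t|\|s'\|_2$. Convexity of $H^2$ gives the first claim.

With $\sigma^2=3\varepsilon^2/4$ we have $g''=g_{\varepsilon/2}'*\phi_\sigma'$, so Cauchy–Schwarz gives $\int g''^2/g\le I(\varepsilon/2)/\sigma^2$. Integration by parts gives $\int g'^4/g^3=\frac32\int g'^2g''/g^2$, and hence $\int g'^4/g^3\le\frac94\int g''^2/g$. These integrals are finite because $g'/g$ and $g''/g$ are conditional expectations of polynomials in $Z$.

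Therefore $\|s''\|_2^2\le C\varepsilon^{-2}I(\varepsilon/2)$. Now use $\|s(\cdot-t)-s+ts'\|_2\le t^2\|s''\|_2/2$. ∎

The next lemma is the finite case of the method of Baraud, Birgé and Sart (2017) and Baraud and Birgé (2018).

**Lemma 2 (Selection).** *Let $\hat k$ be selected from a finite family $\mathcal F$ using $m$ independent observations with density $f(x)k_0(y|x)$. Write $H_k=H(fk_0,fk)$. With probability at least $1-e^{-t}$,*

$$H_{\hat k}^2\le C\Big(\min_{k\in\mathcal F}H_k^2+\frac{\log|\mathcal F|+t}m\Big).$$

*Proof.* Put $s_0=\sqrt{fk_0}$ and $s=(\sqrt{fk}+\sqrt{fk'})/2$. A summand $\Psi$ of (2.1) satisfies $|\Psi|\le1$ and $\int\Psi s^2=0$. Expanding $s_0^2$ around $s$ gives

$$E\Psi=\tfrac12(H_k^2-H_{k'}^2)+\int\Psi(s_0-s)^2\le\tfrac54H_k^2-\tfrac18H_{k'}^2 .$$

Moreover $(E\Psi^2)^{1/2}\le\|\Psi s\|_2+\|s_0-s\|_2\le H_k+H_{k'}$. By Bernstein's inequality, with the stated probability all pairs satisfy

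$$\Gamma(k,k')/m\le2H_k^2-H_{k'}^2/16+C(\log|\mathcal F|+t)/m .$$

Let $k_*$ minimize $H_k$, and apply this to both sides of $-\Gamma(k_*,\hat k)\le\max_{k'}\Gamma(k_*,k')$. ∎

**Lemma 3 (Polynomials).** *Let $t_1>0$ and let the Borel set $A$ contain at least one of $t$ and $t+t_1$ for every real $t$. Let $\Delta$ be a polynomial of degree less than $\beta$ on $[0,1]^d$. If $\{\Delta\in A\}$ has measure less than a sufficiently small constant, then every nonconstant coefficient of $\Delta$ is at most $Ct_1$ in absolute value.*

*Proof.* Let $D=\max_i\|\partial_i\Delta\|_\infty$. By equivalence of norms, the second derivatives are at most $CD$. Hence, for some $i$, $D/2\le|\partial_i\Delta|\le D$ on a subcube of side $c$.

Suppose $D\ge4t_1/c$. Each segment crossing the subcube in direction $i$ is mapped monotonically onto an interval of length at least $cD/2\ge2t_1$. At least a quarter of that interval lies in $A$. Thus $\{\Delta\in A\}$ has measure at least $c^d/8$. Otherwise $D<4t_1/c$, which bounds the coefficients. ∎

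For kernels, write $K\preceq K'$ if $K'-K$ is positive semidefinite.

**Lemma 4 (Spectral Bound).** *Let $\gamma\ge1$ and suppose that $J(\delta)\le a(\varepsilon/\delta)^\gamma$ for all $0<\delta\le\varepsilon$. Suppose also that $G$ has density $g=G_0*\phi_{\delta_0}$ for some law $G_0$ and $0<\delta_0\le\varepsilon$. There are a positive density $q$, a kernel $K_0$ with $|K_0|\le Ca$, and a finite measure $\nu$ such that, on $[-\varepsilon,\varepsilon]^2$,*

$$K(t,t'):=\int\frac{(g(y-t)-q(y))(g(y-t')-q(y))}{q(y)}dy\ \preceq\ K_0(t,t')+\int\cos\omega(t-t')\,d\nu(\omega), \tag{3.2}$$

*and, for $R\ge1$,*

$$\nu(|\omega|\le R/\varepsilon)\le CaR^\gamma\log(2R),\qquad\nu(|\omega|>R/\varepsilon)\le C(\varepsilon/\delta_0)^3R^{-2}. \tag{3.3}$$

*Proof.* Rescale so that $\varepsilon=1$. Let $q_s$ be the convolution of $g_s$ with $e^{-|y|/s}/(2s)$, so that $|(\log q_s)'|\le1/s$. Put $q=q_1$ and $\|v\|_q^2=\int v^2/q$. Applying Lemma 1 along the scales $\delta,2\delta,\dots,1$ and summing a geometric series gives

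$$H^2(g_\delta,q)+H^2(q_\delta,q)\le Ca\delta^{-\gamma},\qquad0<\delta\le1. \tag{3.4}$$

*Step 1: a chi-square bound.* For $\delta\le s\le1$ we have $g_\delta\le(s/\delta)g_s\le C_0(s/\delta)q_s$. Let

$$A_s=\{g_\delta\ge4e^2C_0(s/\delta)q\}.$$

This set is empty for $s\ge1$.

For $\delta\le s<1$, divide the line into intervals of length $s$. On an interval that meets $A_s$ we have $q_s\ge4q$ throughout, and so $q_s\le4(\sqrt{q_s}-\sqrt q)^2$. Also, $q_s$ is the convolution of $g_\delta$ with a density that is at least $c/s$ on $[-s,s]$. The $g_\delta$-mass of each interval is therefore at most $C$ times its $q_s$-mass. By (3.4), $\int_{A_s}g_\delta\le Cas^{-\gamma}$.

Outside $A_\delta$, the function $(g_\delta-q)^2/q$ is at most $C(\sqrt{g_\delta}-\sqrt q)^2$. On $A_s\setminus A_{2s}$ it is at most $C(s/\delta)g_\delta$. Summing over $s=2^j\delta$ and using $\gamma\ge1$, we obtain

$$\|g_\delta-q\|_q^2\le Ca\delta^{-\gamma}\sum_{j\ge0:\,2^j\delta\le1}2^{j(1-\gamma)}\le Ca\delta^{-\gamma}\log(2/\delta). \tag{3.5}$$

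*Step 2: the kernels.* Translation by $t$ multiplies $\|\cdot\|_q$ by at most $e^{|t|/2}$, and $\|q'\|_q^2\le I(1)\le a$. Hence

$$\|q(\cdot-t)-q\|_q\le|t|e^{|t|/2}\sqrt a. \tag{3.6}$$

Put $v=g-q$ and $K_0(t,t')=2\langle q(\cdot-t)-q,\ q(\cdot-t')-q\rangle_q$. Then $|K_0|\le Ca$ and

$$K\preceq K_0+2\langle v(\cdot-t),v(\cdot-t')\rangle_q .$$

Take a smooth partition of unity $w_j=w(\cdot-j)$, $j\in\mathbb Z$, with $w$ supported in $[-1,1]$. If $\mu$ is a finitely supported signed measure on $[-1,1]$, then $\mu*(vw_j)$ is supported in $[j-2,j+2]$. By Plancherel's theorem,

$$2\|\mu*v\|_q^2\le C\sum_j\frac{\|\mu*(vw_j)\|_2^2}{q(j)}=\int|\hat\mu|^2d\nu,\qquad d\nu=C'\sum_j\frac{|\widehat{vw_j}(\omega)|^2}{q(j)}d\omega .$$

This is (3.2).

*Step 3: the size of $\nu$.* Define the seminorm

$$[V]_R^2=\sum_jq(j)^{-1}\int_{|\omega|\le R}|\widehat{Vw_j}|^2 .$$

The identity $w_jV^{(l)}=\sum_i(-1)^i\binom li(w_j^{(i)}V)^{(l-i)}$ gives $[V^{(l)}]_R\le C_lR^l\|V\|_q$.

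Let $V_t=v*\phi_{\sqrt t}$. By (3.5) and (3.6), $\|V_t\|_q^2\le Cat^{-\gamma/2}\log(2/t)$ for $t\le1$. Since $\partial_tV_t=V_t''/2$, Taylor's formula at $t_0=R^{-2}$ reads

$$v=\sum_{l<m}\frac{(-t_0/2)^l}{l!}V_{t_0}^{(2l)}+\frac{(-1/2)^m}{(m-1)!}\int_0^{t_0}t^{m-1}V_t^{(2m)}dt .$$

Taking an integer $m>\gamma/4$ gives $[v]_R^2\le CaR^\gamma\log(2R)$. This is the first part of (3.3).

Finally, $g\le Cq/\delta_0$, $\int g'^2/g\le\delta_0^{-2}$ and $|q'|\le q$. Hence

$$\int(1+\omega^2)d\nu\le C(\|v\|_q^2+\|v'\|_q^2)\le C\delta_0^{-3},$$

which gives the second part. ∎

We now construct a random function that hides one band of frequencies. Regard $[0,1)^d$ as a torus. Fix a smooth map $\Phi:\mathbb R^d\to\mathbb R^d$, supported in $(-1,1)^d$, with $\Phi(x)=x$ on $[-\frac12,\frac12]^d$. For powers of two $s\le h\le1/8$, put

$$W_s(x)=\sum_{\ell=s,2s,\dots,h}(\ell/s)^2\sum_{z\in\ell\mathbb Z^d/\mathbb Z^d}\xi_{s,\ell,z}\cdot\Phi\Big(\frac{x-z}\ell\Big), \tag{3.7}$$

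where all the $\xi_{s,\ell,z}$ are independent and uniform on $[-1,1]^d$. A prime on a random function denotes an independent copy.

**Lemma 5 (Oscillation).** *Let $M=h^{-d}$, $s\ge2^{-T}$, $1\le\lambda\le2^\beta$ and $0\le\alpha\le cT^{-d-2}$. Then*

$$E\exp\Big(\alpha s^{-d}\int\cos\lambda(W_s-W_s')\,dx\Big)\le\exp(C\alpha T^{d+1}M).$$

*Proof.* Let $\theta(y)=\lambda(W_s-W_s')(sy)$ on the torus of side $1/s$. Its derivatives of orders $2,\dots,d+2$ are bounded by $CT$. Integrate by parts $d+1$ times using

$$e^{i\theta}=(1+|\nabla\theta|^2)^{-1}(1-i\nabla\theta\cdot\nabla)e^{i\theta}.$$

After $k$ steps, the factor multiplying $e^{i\theta}$ is a finite sum of terms. Each is a product of at most $k$ derivatives of $\theta$ of orders $2,\dots,k+1$ and a function $R(\nabla\theta)$, where $R(v)$ and its derivatives are $O((1+|v|)^{-k})$. Thus

$$\Big|\int e^{i\theta}dy\Big|\le CT^{d+1}U,\qquad U=\int F(\nabla\theta(y))dy,\qquad F(v)=(1+|v|)^{-d-1}. \tag{3.8}$$

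We bound the moments of $U$ by successive conditioning, as in the local nondeterminism method of Berman (1973). Fix $y_1,\dots,y_m$ and let $D=\min_{i<m}|y_m-y_i|_\infty$, with $D=\infty$ if $m=1$.

If $D\ge2$, take the largest $\ell$ in (3.7) with $\ell/s\le D/2$, and a grid point $z$ nearest to $sy_m$. The coefficient $\xi_{s,\ell,z}$ contributes $\lambda(\ell/s)\xi_{s,\ell,z}$ to $\nabla\theta(y_m)$ and nothing at the other points. Since $F$ is integrable, averaging $F(\nabla\theta(y_m))$ over this coefficient gives at most $C(s/\ell)^d$. If $D<2$, use $F\le1$. In both cases the last factor of $E\prod_iF(\nabla\theta(y_i))$ can be replaced by the upper bound

$$C\Big[(s/h)^d+\sum_{i<m}(1+|y_m-y_i|_\infty)^{-d}\Big].$$

Its integral in $y_m$ is at most $C(M+(m-1)T)$. Induction gives $EU^m\le C^m\prod_{j=0}^{m-1}(M+jT)$. By the binomial series,

$$Ee^{tU}\le(1-CtT)^{-M/T}\le e^{2CtM}\qquad\text{for }0\le CtT\le\tfrac12 .$$

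Combine this with (3.8). ∎

Let $\mathcal H^\circ$ be the periodic functions that satisfy the bounds defining $\mathcal H$ on all of $\mathbb R^d$. Fix a smooth $\psi\ne0$ supported in $(0,1)^d$, and put $c_\psi=\|\psi^{(p)}\|_1>0$. For a power of two $h\le1$, $M=h^{-d}$ and $\sigma\in\{-1,1\}^M$, let

$$S_\sigma(x)=h^\beta\sum_{z\in h\mathbb Z^d/\mathbb Z^d}\sigma_z\,\psi((x-z)/h).$$

Scale $\psi$ so that $3S_\sigma\in\mathcal H^\circ$ and $|S_\sigma|\le h^\beta/2$ for all $h$ and $\sigma$.

**Lemma 6 (Fano's Bound).** *Let $M\ge64$. Suppose that $\sigma$ is uniform, the data given $\sigma$ have law $P_\sigma$, and some law $Q$ satisfies $\mathrm{KL}(P_\sigma\|Q)\le M/32$ for all $\sigma$. Then every estimator has $\|\hat r-S_\sigma^{(p)}\|_1>c_\psi h^{\beta-p}/4$ with probability at least $3/5$.*

*Proof.* Let $\hat\sigma$ minimize $\|\hat r-S_{\hat\sigma}^{(p)}\|_1$. If the stated inequality fails, $\hat\sigma$ and $\sigma$ differ in at most $M/4$ places. When the data have law $Q$ independently of $\sigma$, this event has probability at most $e^{-M/8}$, by Hoeffding's inequality. By data processing, its actual probability is at most $(M/32+\log2)/(M/8)<2/5$. ∎

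**Proof of Theorem 1.** Put $N=n/(\log n)^5$. If $h_G(N)=1$, the result follows from truncation. Otherwise let $\varepsilon_*$ be the smallest power of two with $J(\varepsilon_*)\ge\kappa(\varepsilon_*)$. Monotonicity of $I$, the bound $J\le1$ and (1.3) show that it exists, that $\kappa(\varepsilon_*)\le1$, and that $\varepsilon_*\le\min\{1,(2h_G(N))^\beta\}$. Minimality and $J(\varepsilon_*)\le4J(\varepsilon_*/2)$ give

$$J(\varepsilon)\le C\kappa(\varepsilon)\quad\text{for all powers of two }\varepsilon\le\varepsilon_*. \tag{3.9}$$

By (3.1), we can therefore fix $\tau$ so small that

$$H(g_{\varepsilon_*},g_{\varepsilon_*}(\cdot-\tau\varepsilon_*))\ge\tau\sqrt{\kappa(\varepsilon_*)}/4. \tag{3.10}$$

Consider any $\varepsilon\le\varepsilon_*$ used by the estimator, and write $\kappa=\kappa(\varepsilon)$. Below, constants multiplying powers of $\zeta$ do not depend on $\zeta$, and $n$ is taken large after $\zeta$ is fixed.

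*The first fit.* We have $\log|\mathcal G|\le C\varepsilon^{-\gamma}(\log n)^4$, by the moment matching argument of Ghosal and van der Vaart (2001). Indeed, divide the range of the mixing law into $O(\varepsilon^{-\gamma}(\log n)^2)$ intervals of length $\varepsilon$. On each, match the moments of order less than $m=\lceil\log n\rceil$ by a measure with at most $m$ atoms. The total $L^1$ error is at most $2\|\phi^{(m)}\|_1/m!\le2/\sqrt{m!}=o(1/n)$. Rounding the atoms and weights to precision $n^{-C}$ gives the bound on $|\mathcal G|$.

Next,

$$P\big(|u|>\varepsilon^{1-\gamma}(\log n)^2\big)=o(\kappa). \tag{3.11}$$

For $\beta=d$, the probability is $o(1/n)$. For $\beta<d$, it is $o(\varepsilon^2)$ by Markov's inequality, and $\varepsilon^2I(1)\le J(\varepsilon)\le C\kappa$. Here $I(1)\ge c$ by Lemma 1, because condition 4 keeps $g_1$ a fixed Hellinger distance from its translate by a large constant.

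Some piecewise polynomial used in (i) is within $C\zeta\varepsilon$ of $r$. By Lemma 1, (3.9) and (3.11), some candidate thus has squared Hellinger error at most $C\zeta^2\kappa$. The logarithm of the number of candidates is $o(n\kappa)$. By Lemma 2, the selected candidate also has error at most $C\zeta^2\kappa$, except with probability $n^{-5}$. This error is an average over $x$, so there is a $t_0$ with $|t_0|\le Cn$ and

$$H(\hat g(\cdot-t_0),g_\varepsilon)\le C\zeta\sqrt\kappa. \tag{3.12}$$

For known $G$, (3.12) holds with $t_0=0$. Condition 4 is not used again. If $\zeta$ is small, (3.10) and (3.12) show that $\varepsilon_*$ is accepted.

*The second fit.* Condition on the first half of the sample, and suppose that $\varepsilon$ is accepted. We have $nh^d\ge c\zeta^\gamma(\log n)^5/\kappa$. Except with probability $n^{-5}$, every cube therefore contains at least $cnh^d$ observations from the second half.

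On a given cube, let $P_*\in\mathcal P_2$ be the Taylor polynomial of $r+t_0$ with its coefficients rounded. By (3.12) and Lemma 1,

$$H^2\big(\hat g(\cdot-P_*(x)),g_\varepsilon(\cdot-r(x))\big)\le C\zeta^2\kappa$$

throughout the cube. Let $\hat P$ be the selected polynomial, and put $\Delta=\hat P-P_*$ and $\hat H(t)=H(\hat g,\hat g(\cdot-t))$. Apply Lemma 2 conditionally on which observations fall in the cube. With condition 2 and the triangle inequality, it gives

$$h^{-d}\int_{\rm cube}\hat H^2(\Delta(x))dx\le C\zeta^2\kappa, \tag{3.13}$$

except with probability $n^{-5}$.

For every $t$, acceptance gives $\hat H(t)+\hat H(t+\tau\varepsilon)\ge\tau\sqrt\kappa/8$. So Lemma 3 applies to $A=\{\hat H\ge\tau\sqrt\kappa/16\}$ with $t_1=\tau\varepsilon$. By (3.13), the relative measure of $\{\Delta\in A\}$ is at most $C\zeta^2/\tau^2$. Fix $\zeta$ small enough for that lemma. Then the nonconstant coefficients of $\Delta$ are $O(\varepsilon)$. Since $p\ge1$,

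$$\sup_{\rm cube}|\hat P^{(p)}-r^{(p)}|\le C(\varepsilon h^{-p}+h^{\beta-p})\le C\varepsilon^{1-p/\beta}.$$

There are $O(\log n)$ scales and at most $n$ cubes at each. All the preceding events therefore hold together with probability at least $1-n^{-2}$. The smallest accepted scale is then at most $\varepsilon_*$, and (2.3) follows. ∎

**Proof of Theorem 2.** *Reductions.* Estimators may be truncated to $[-L,L]$. Take $m=\lceil2Bn\rceil$ observations with uniform regressors and keep each with probability $f(X_i)/B$. Except with probability $e^{-cn}$, this supplies $n$ observations with design density $f$. As $e^{-cn}$ is negligible beside (2.4), it suffices to treat $m$ observations with uniform design.

We prove the integrated bound over $\mathcal H^\circ$. This also gives the pointwise bound: translating the regressors modulo one turns an estimator at $x_0$ into an estimator at any other point, with the same maximal risk over $\mathcal H^\circ$.

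Put $N=n(\log n)^{2d+5}$ and take a power of two $h\in(h_G(N)/128,\ h_G(N)/64]$. Then $h\ge n^{-2}$ for large $n$. Let $\varepsilon=h^\beta$, $M=h^{-d}$ and $a=M/N$. By (1.3),

$$J(\delta)\le a(\varepsilon/\delta)^\gamma,\qquad0<\delta\le\varepsilon. \tag{3.14}$$

*The prior.* Put $D=8\lceil\beta\rceil+2$, $\delta_0=n^{-D}$ and $T=\lceil(3D+3)\log_2n\rceil$. Let $\mathcal S=\{h,h/2,\dots,2^{-T}\}$. We take $r=S_\sigma+W+V$ with independent terms, where $\sigma$ is uniform and

$$W=b\sum_{s\in\mathcal S}s^\beta W_s,\qquad b=c_1T^{-2}.$$

The sum contains at most $T^2$ layers $(s,\ell)$. Each has spatial scale $\ell$ and amplitude of order $s^{\beta-2}\ell^2$, which is at most $\ell^\beta$ because $\beta\ge2$. For small $c_1$, therefore,

$$3W\in\mathcal H^\circ,\qquad|W|\le\varepsilon/2,\qquad|W^{(p)}|\le c_\psi h^{\beta-p}/16 . \tag{3.15}$$

To define $V$, divide the torus into cubes of side $n^{-3}$. In each, take a smooth cutoff supported inside the cube and equal to one outside a boundary layer of width $n^{-6}$. Let $V$ be the sum of these cutoffs with independent $N(0,\delta_0^2)$ coefficients. With probability $1-o(1)$ all the coefficients are at most $n\delta_0$ in absolute value. The derivatives of $V$ up to order $\lceil\beta\rceil$ are then $o(h^\beta)$.

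With probability $1-o(1)$, the regressors fall in distinct cubes and outside the boundary layers. Given such regressors, the $V(X_i)$ are independent $N(0,\delta_0^2)$. Up to $o(1)$ in total variation, $(\sigma,\text{data})$ thus has the same law as in the model with regression function $S_\sigma+W$ and error density $G*\phi_{\delta_0}$.

Let $P_\sigma$ be the law of the data given $\sigma$ in this last model. By Lemma 6 and (3.15), it is enough to find $Q$ with $\mathrm{KL}(P_\sigma\|Q)=o(M)$ uniformly in $\sigma$ and $G$.

*The divergence.* The new error law still satisfies (3.14). Apply Lemma 4 to it, and let $Q$ be the law of $m$ independent observations with density $q(y)$ in $(x,y)$. Write $r_1=S_\sigma+W$ and $r_2=S_\sigma+W'$. Both are bounded by $\varepsilon$, and

$$e^{\mathrm{KL}(P_\sigma\|Q)}\le\int\Big(\frac{dP_\sigma}{dQ}\Big)^2dQ=E\Big(1+\int K(r_1,r_2)dx\Big)^m\le E\exp\Big(m\int K(r_1,r_2)dx\Big).$$

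By the Schur product theorem, entrywise exponentiation preserves the order $\preceq$ between positive semidefinite kernels. A bounded positive semidefinite kernel has nonnegative expectation at two independent copies. We may therefore replace $K$ by the right side of (3.2). With $\Delta=W-W'$,

$$e^{\mathrm{KL}(P_\sigma\|Q)}\le e^{Cma}\,E\exp\Big(m\iint\cos(\omega\Delta(x))\,dx\,d\nu(\omega)\Big). \tag{3.16}$$

Let $\Omega_s=\{\omega:1\le bs^\beta|\omega|<2^\beta\}$ for $s\in\mathcal S$. By (3.3),

$$\nu(\Omega_s)\le CT^{2\gamma+1}s^{-d}/N.$$

The frequencies below all these bands have mass at most $CaT^{2\gamma+1}$. Those above have mass at most $C\delta_0^{-3}2^{-2\beta T}\le a$. On both sets we bound the cosine by one.

What remains of the exponent in (3.16) is an average, over $s\in\mathcal S$ and $\omega\in\Omega_s$, of

$$\alpha_ss^{-d}\int\cos(\omega\Delta)dx,\qquad\alpha_s=|\mathcal S|\,m\,\nu(\Omega_s)s^d\le CT^{2\gamma+2}n/N .$$

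By Jensen's inequality, it suffices to bound the exponential moment of each such term. For any points $x_1,\dots,x_k$,

$$E\prod_{j=1}^k\cos(\omega\Delta(x_j))=2^{-k}\sum_{e\in\{-1,1\}^k}\ \prod_{t\in\mathcal S}\Big|E\exp\Big(i\omega bt^\beta\sum_je_jW_t(x_j)\Big)\Big|^2 .$$

Every factor lies in $[0,1]$. Deleting all $W_t$ with $t\ne s$ can therefore only increase each moment of $\int\cos(\omega\Delta)$, and hence the exponential moment. This positivity argument is familiar from the sine-Gordon representation of a Coulomb gas; see Fröhlich and Park (1978).

Since $2\gamma\le d$, we have $\alpha_s=O(T^{-d-3})$. Lemma 5 applies with $\lambda=bs^\beta|\omega|$ and gives

$$\mathrm{KL}(P_\sigma\|Q)\le CT^{2\gamma+d+3}(n/N)M=o(M).$$

This proves (2.4). ∎

**Proof of Theorem 3.** Let $N=n/(\log n)^5$ and $1/\delta=\lfloor c_2N^{1/\gamma}\rfloor$, with $c_2$ small. For signs $\xi_1,\dots,\xi_{1/\delta}$, let $w_\xi$ be the even function that vanishes outside $[-1,1]$ and equals $\xi_j\sin(2\pi y/\delta)$ on $[(j-1)\delta,j\delta]$. Our family consists of the densities $g=\phi+w_\xi/5$.

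The function $v=w_\xi1_{[0,1]}$ is bounded by one and has Lipschitz constant $2\pi/\delta$. Comparing the two halves of each interval shows that $\int v(y)w_\xi(y-\delta/2)dy\le0$. Hence

$$\int v(y)\big(g(y)-g(y-\delta/2)\big)dy\ge\tfrac1{10}-O(\delta).$$

Replacing $g$ by $g_{\delta/500}$ changes the left side by at most $4\pi/500$. Lemma 1 then gives $J(\delta/500)\ge c$. For small $c_2$ it follows that $h_G(N)\le CN^{-1/d}$, which is the first claim.

Now draw the signs uniformly. Relative to $n$ standard normals, the likelihood ratio of the $n$ errors has second moment

$$E\Big(1+\sum_ja_j\xi_j\xi_j'\Big)^n\le e^{n^2\delta/2},$$

where the constants $a_j$ lie in $[0,\delta]$. Let $P_\sigma$ be the resulting law of the data when $r=S_\sigma$, and let $Q$ correspond to $r=0$ with standard normal errors. The errors have mean zero, so

$$\mathrm{KL}(P_\sigma\|Q)\le\tfrac12n^2\delta+\tfrac12nh^{2\beta}.$$

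Here $n^2\delta=n^{2-\beta/d+o(1)}$ and $\beta>d$. Both terms are thus $o(M)$ when $M=h^{-d}\asymp n^{1-\eta_1}$ and $\eta_1>0$ is small. Lemma 6 gives an error of at least $cn^{-(1-\eta_1)(\beta-p)/d}$ with probability at least $3/5$. ∎

**Proof of Theorem 4.** Fix $\beta<\alpha<2$ and put $\delta=n^{-\alpha/d}$. Let $G_n$ put mass proportional to $e^{-t^2/(2n^2)}$ at each $t\in\delta\mathbb Z$.

For $\varepsilon=\delta\log n$, Poisson summation shows that $g_\varepsilon$ is proportional to the $N(0,n^2+\varepsilon^2)$ density times

$$1+2\sum_{j\ge1}e^{-2\pi^2j^2a\varepsilon^2/\delta^2}\cos(2\pi jay/\delta),\qquad a=\frac{n^2}{n^2+\varepsilon^2}.$$

The sum and its derivative are smaller than any power of $1/n$. Hence $I(\varepsilon)\le Cn^{-2}$ for all $\varepsilon\ge\delta\log n$. For smaller $\varepsilon$ we have $\varepsilon^\gamma J(\varepsilon)\le n^{-\alpha/\beta}(\log n)^\gamma$. Thus $h_{G_n}(n^{1+\eta})=1$ for large $n$ whenever $1+\eta<\alpha/\beta$.

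Let $h=n^{-\eta_1}$ and $t=c\delta$, with $\eta_1$ and $c$ small. Consider the ordered pairs $(i,j)$ with

$$|X_i-x_0|_\infty\le h,\qquad X_j-X_i\in[t,2t]\times[-th,th]^{d-1}.$$

Their number has mean $\mu\asymp n^{2-\alpha}h^{2d-1}$ and variance at most $C(\mu+\mu^2/(nh^d))$. By Chebyshev's inequality, such a pair exists except with polynomially small probability.

For such a pair, $|r(X_j)-r(X_i)|<\delta/2$. This difference is therefore recovered exactly by reducing $Y_j-Y_i$ modulo $\delta$. Dividing it by the first coordinate of $X_j-X_i$ gives $r^{(1)}(x_0)+O(h^{\beta-1})$. Use this quotient as the estimator, with value zero if there is no pair. Decreasing $\eta$ if necessary completes the proof. ∎
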